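# Exact augmented Lagrangian duality for mixed integer convex optimization with irrational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact penalty theorems for mixed integer convex programs with unbounded integer variables assume rational constraints. We ask what the augmented Lagrangian dual computes when the linear constraints have arbitrary real coefficients, so that infeasible integer points can violate them by arbitrarily small amounts. With a norm as augmenting function, we show that the dual bound still becomes constant at a finite penalty parameter, and we identify the constant. The duality gap therefore either closes at a finite parameter or stays bounded away from zero. We give a necessary and sufficient condition on the constraints for the gap to close for every convex objective. For pure integer programs in which only the dualized constraints are irrational, the condition is that the relaxed feasible set have a rational recession cone. For linear and convex quadratic programs with algebraic data, a penalty parameter of polynomial encoding length attains the best bound. In the linear case, deciding whether this bound is exact is $\mathrm{P}^{\mathrm{NP}}$-complete.

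## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $X$ be the set of points of $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ in a polyhedron. We study the problem

$$\textbf{(MICP)}\qquad z_{IP}=\inf\{f(x): Ax=b,\ x\in X\}.$$

Pricing the equations linearly usually leaves a duality gap. The augmented Lagrangian dual adds a nonlinear charge $\psi$ for violating them, weighted by a parameter $\rho$:

$$z^{LD+}_\rho=\sup_{\lambda}\ \inf_{x\in X}\ f(x)+\lambda^\top(b-Ax)+\rho\,\psi(b-Ax).$$

As $\rho$ grows, the gap may persist, it may vanish only in the limit, or it may vanish at a finite $\rho$. In the last case the problem has an *exact penalty representation*.

Boland and Eberhard [2] obtained such a representation for bounded pure integer linear programs. Feizollahi, Ahmed and Sun [5] proved that every norm gives one for rational mixed integer linear programs (MILPs). Gu, Ahmed and Dey [7] extended this to rational convex quadratic programs, with a parameter of polynomial encoding length. Bhardwaj, Narayanan and Pathapati [1] treated convex objectives over rational constraints. They cover pure integer programs, bounded integer variables, and objectives that share no recession direction with the relaxed feasible set. Lefebvre and Schmidt [12] allow nonconvex problems under compactness. Peng, Kasimbeyli, Flores-Bazán and Yao [15] remove rationality when $X$ is a finite union of polyhedra, and note that their characterization does not cover unbounded integer variables.

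These results can be read as properties of the value function. Roughly, the gap vanishes in the limit when the value function is lower semicontinuous, and at a finite parameter when it is calm [3, 15]. For MILPs, the proof in [1] starts from Meyer's lower semicontinuity theorem [14] and derives calmness by clearing denominators. This suggests a question: *does the step from lower semicontinuity to calmness depend on the arithmetic of the data, and which real constraint systems have exact penalty representations?*

Irrational data are known to cause trouble. They can destroy attainment [13], and Dey, Meunier and Morán Ramírez [4] show that they can invalidate Geoffrion's description of the classical Lagrangian dual. The subadditive dual remains strong when it is feasible [10], but it ranges over a much larger class of functions. For norm penalties, one might expect slow convergence at a rate governed by Diophantine approximation.

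We prove that this never happens: the dual bound is eventually constant for all real data and all convex objectives. We also determine its final value, characterize the constraint systems for which that value always equals $z_{IP}$, and extend the polynomial bound of [7] to algebraic data.

Our geometric tool is a decomposition used by Xu, Wei and Yu [18] to prove that compact mixed integer convex representable sets are finite unions of convex sets. A related recursion appears in the work of Khachiyan and Porkolab [9]. Lemmas 4.1–4.3 restate the argument of [18, Section 2] in the form needed here. What we add is the duality theory, the characterization, and size bounds for the decomposition in variable dimension.

Section 2 fixes definitions, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

Let $n=n_1+n_2$ and

$$X=\{x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:Ex\le g\},\qquad F=\{x\in X:Ax=b\},$$

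where $A\in\mathbb R^{m\times n}$, $b$, $E$ and $g$ are **arbitrary real data**. Dropping integrality gives polyhedra $X_R$ and $F_R$, and we put $z_R=\inf_{F_R}f$.

An *augmenting function* is a function $\psi:\mathbb R^m\to\mathbb R_+$ with $\psi(0)=0$ that is continuous at $0$. Continuity excludes penalties with a jump at the origin, which close the gap trivially. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and define

$$
\begin{aligned}
z^{LR+}_\rho(\lambda)&=\inf_{x\in X}\ f(x)+\lambda^\top(b-Ax)+\rho\,\psi(b-Ax),\\
z_{SALR}(\rho)&=\inf_{x\in X}\ f(x)+\rho\|b-Ax\|,\\
\phi(u)&=\inf\{f(x):x\in X,\ Ax=b+u\}.
\end{aligned}
$$

Thus $z^{LD+}_\rho=\sup_\lambda z^{LR+}_\rho(\lambda)\le z_{IP}$. By an exact penalty representation we mean that $z^{LD+}_\rho=z_{IP}$ for $\psi=\|\cdot\|$ and some finite $\rho$. This does not depend on the choice of norm.

We assume only that $F\ne\emptyset$ and

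$$z_{SALR}(\rho_0)>-\infty\quad\text{for some }\rho_0\ge0. \tag{2.1}$$

If (2.1) fails, every norm gives $z^{LD+}_\rho=-\infty$ for all $\rho$. We assume neither differentiability nor attainment.

Two classical results are used throughout.

**(M) Multipliers** [16, Theorem 28.2]. Let $S$ be a polyhedron and $h:\mathbb R^n\to\mathbb R$ a convex function. If $\nu=\inf\{h(x):x\in S,\ Ax=b\}$ is finite, then some $\lambda$ satisfies $h(x)+\lambda^\top(b-Ax)\ge\nu$ for all $x\in S$. In particular, $z_R>-\infty$ implies (2.1).

**(F) Flatness** [8]. There is a polynomially bounded function $\omega$ with the following property. If a compact convex set $K\subset\mathbb R^k$ has nonempty interior and no integer point, then $\max_K\pi^\top y-\min_K\pi^\top y\le\omega(k)$ for some $\pi\in\mathbb Z^k\setminus\{0\}$.

### 2.1. Notation

Write $x=(x_I,x_C)$ for the integer and continuous coordinates, and split $A=[A_I\ A_C]$ accordingly. For $S\subseteq\mathbb R^n$ let $\operatorname{proj}S=\{x_I:x\in S\}$. Put $P_X=\operatorname{proj}X_R$ and $P_F=\operatorname{proj}F_R$. The recession cone of a polyhedron $K$ is $\operatorname{rec}(K)$. It is *rational* if finitely many rational vectors generate it.

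A *lattice subspace* is a rational affine subspace $W\subseteq\mathbb R^{n_1}$ that contains an integer point. For such $W$, put

$$S^W=\{x\in S:x_I\in W\},\qquad z_W=\inf\{f(x):x\in F_R^W\}.$$

So $z_W$ is the value of the continuous program in which integrality is replaced by $x_I\in W$.

A nonempty convex set $K\subseteq W$ is

- *solid in $W$* if its affine hull is $W$;
- *long in $W$* if every functional $v\mapsto\pi^\top v$ with $\pi\in\mathbb Z^{n_1}$ that is bounded on $K$ is constant on $W$.

A linear functional is bounded on a nonempty polyhedron exactly when it vanishes on the recession cone. Hence a nonempty polyhedron is long in $W$ exactly when its recession cone lies in no proper rational subspace of $W-W$. For example, a line of irrational slope is long in $\mathbb R^2$ but not solid.

## 3. Main results

Call a lattice subspace $W$ **$f$-dense** if $P_X\cap W$ is solid in $W$ and $\operatorname{proj}\{x\in F_R^W:f(x)\le\alpha\}$ is long in $W$ for some $\alpha\in\mathbb R$. Define

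$$z^*=\inf\{z_W: W\text{ is $f$-dense}\}. \tag{3.1}$$

Every singleton $\{x_I\}$ with $x\in F$ is $f$-dense, so $z^*\le z_{IP}$. The first theorem says that the dual relaxes integrality on the $f$-dense subspaces and loses nothing else.

**Theorem 3.1.** *Consider (MICP) with arbitrary real data.*

*(a) For every augmenting function and every $\rho\ge0$, we have $z^{LD+}_\rho\le z^*$.*

*(b) The infimum in (3.1) is attained. For $\psi=\|\cdot\|$ there is a finite $\rho^*$ such that*

$$z^{LR+}_\rho(\lambda)=z^{LD+}_\rho=z^*\qquad\text{whenever }\rho\ge\rho^*+\|\lambda\|_*.$$

**Corollary 3.2.** *The following are equivalent.*

*(i) (MICP) has an exact penalty representation.*

*(ii) Some augmenting function gives $\lim_{\rho\to\infty}z^{LD+}_\rho=z_{IP}$.*

*(iii) The value function $\phi$ is lower semicontinuous at $0$.*

Linearity of the constraints is needed here. If we minimize $x_1$ over $\{x\in\mathbb R^2:x_1^2\le x_2\}$ and dualize $x_2=0$, then $z_{SALR}(\rho)=-1/(4\rho)$.

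We next determine when $z^*=z_{IP}$ for all objectives. Call a lattice subspace $W$ an **obstruction** if $P_X\cap W$ is solid in $W$, while $P_F\cap W$ is long but not solid in $W$. This notion involves only the constraints.

**Theorem 3.3.** *Fix real $A,b,E,g$ with $F\neq\emptyset$. Then (MICP) has an exact penalty representation for every convex $f$ satisfying (2.1) if and only if there is no obstruction.*

*If there is an obstruction, then some convex piecewise quadratic $f\geq 0$ with Lipschitz gradient satisfies $z_{IP}\ge1$ and $z^{LD+}_\rho=0$ for all $\rho$ and all augmenting functions. For this $f$, both $z_{IP}$ and $z_R$ are attained.*

**Corollary 3.4.** *There is no obstruction in each of the following cases.*

*(a) The cone $\operatorname{rec}(P_F)$ is rational. This holds if $n_1\le1$, and also if $A,E$ are rational and $b,g$ are arbitrary.*

*(b) A single real inequality is dualized over a rational polyhedron. That is, $X_R=X'\times\mathbb R_+$ with $X'$ rational, and $Ax=b$ reads $a^\top x'+s=\beta$, where $s\geq 0$ is the continuous last coordinate.*

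*(c) The pair $(b,g)$ lies outside a countable union of hyperplanes that depends only on $A$ and $E$.*

For pure integer programs with rational $E$, condition (a) is also necessary (Proposition 4.6).

**Remark 3.5.** Case (b) includes the constraint $x_1\le\theta x_2$ over $\mathbb Z^2$ for every irrational $\theta$. Here there are integer points at distance at least one from the feasible set with arbitrarily small violation. Exactness therefore holds without any error bound.

Two integer variables and one equation suffice for failure. Minimize $\max\{0,1-x_1\}^2$ over $\mathbb Z^2$ subject to $x_1=\sqrt2x_2$. Then $F=\{0\}$, $z_{IP}=1$ and $z^*=0$, and the obstruction is $\mathbb R^2$.

Strict feasibility does not prevent failure. Minimize $x_3$ over $\mathbb Z^2\times\mathbb Z_+$, and dualize with slacks the two inequalities $|x_1-\sqrt2x_2-\frac12|\le x_3$. The point $(0,0,1)$ is strictly feasible. Yet $\{x_3=0\}$ is an obstruction, and again $z_{IP}=1$ and $z^*=0$.

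The last theorem is quantitative. Let $\theta$ be a real algebraic integer of degree $D$, given by its minimal polynomial and an isolating interval. An *algebraic instance* has objective $f(x)=\frac12x^\top Qx-c^\top x$ with $Q$ symmetric positive semidefinite, and all entries of $A,b,E,g,Q,c$ lie in $\mathbb Z[\theta]$. Each entry is given by its integer coordinates in the basis $1,\theta,\dots,\theta^{D-1}$. Let $N$ be the total encoding length. Neither $D$ nor $n_1$ is fixed.

**Theorem 3.6.** *Consider feasible algebraic instances with $z_R>-\infty$, and use the norm $\|\cdot\|_\infty$.*

*(a) There is a polynomial $p$, independent of the instance, such that Theorem 3.1(b) holds with $\rho^*=2^{p(N)}$.*

*(b) For $Q=0$, deciding whether an exact penalty representation exists is $\mathrm P^{\mathrm{NP}}$-complete. Hardness holds already for $\theta=\sqrt2$, $n_2=0$ and $m=1$.*

Thus one can write down in polynomial time a parameter that is exact if any parameter is, although it is hard to tell whether one is.

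## 4. Proofs of the Theorems

### 4.1. Preliminary Lemmas

The first three lemmas follow [18]. We include their proofs because Section 4.4 refines them.

**Lemma 4.1.** *A convex set $K$ that is solid and long in a lattice subspace $W$ contains an integer point.*

*Proof.* Write $W\cap\mathbb Z^{n_1}=v^0+T\mathbb Z^k$, where $T$ is an integer matrix of full column rank. Since $T$ has a rational left inverse, passing to these coordinates preserves both hypotheses. So assume $W=\mathbb R^k$. The case $k=0$ is trivial.

Choose increasing full-dimensional polytopes $K_j\subseteq K$ whose union is dense in $K$. If $K$ has no integer point, (F) gives nonzero integer vectors $\pi_j$ along which $K_j$ has width at most $\omega(k)$. All the $K_j$ contain a fixed ball, so the $\pi_j$ are bounded and one of them occurs infinitely often. That functional is bounded on $K$, contradicting longness. ∎

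**Lemma 4.2.** *For every convex $K\subseteq\mathbb R^{n_1}$, the set $K\cap\mathbb Z^{n_1}$ is covered by finitely many lattice subspaces $W_i$ such that $K\cap W_i$ is solid and long in $W_i$.*

*Proof.* We show by induction on $\dim W$ that $K\cap W\cap\mathbb Z^{n_1}$ has such a cover for every lattice subspace $W$. We may assume that this set is nonempty. If $K\cap W$ is solid and long in $W$, take $\{W\}$.

If $K\cap W$ is not solid, the affine hull of its integer points is a lattice subspace of smaller dimension. If it is not long, some integer functional $\pi$ is bounded on $K\cap W$ and nonconstant on $W$. The integer points then lie in finitely many lattice subspaces $W\cap\{v:\pi^\top v=t\}$ of smaller dimension. The induction hypothesis applies in both cases. ∎

**Lemma 4.3.** *Let $C\subseteq\mathbb R^n$ be convex, with $\operatorname{proj}C$ solid and long in $W$. Suppose that $f$ and $\|Ax-b\|$ are bounded above on $C$. For every $\bar x$ with $\bar x_I\in W$, there are mixed integer points $x^j\in\operatorname{conv}(C\cup\{\bar x\})$ such that*

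$$Ax^j\to A\bar x,\qquad \limsup_j f(x^j)\le f(\bar x).$$

*Proof.* The projection of $(1-\frac1j)\bar x+\frac1jC$ is solid and long in $W$. By Lemma 4.1, there is a mixed integer point $x^j=(1-\frac1j)\bar x+\frac1jy^j$ with $y^j\in C$. The vectors $Ay^j$ are bounded, and $f(x^j)\le(1-\frac1j)f(\bar x)+\frac1j\sup_Cf$. ∎

The next lemma transfers longness from nearly feasible points to feasible ones.

**Lemma 4.4.** *Suppose that $z_W$ is finite and that*

$$C=\{x\in X_R^W:f(x)\le\alpha,\ \|Ax-b\|\le1\}$$

*has a projection that is solid and long in $W$. Then $W$ is $f$-dense.*

*Proof.* The set $P_X\cap W$ contains $\operatorname{proj}C$, so it is solid. Fix $\bar x\in F_R^W$ and let $S=\{x\in F_R^W:f(x)\le f(\bar x)+1\}$. We show that $\operatorname{proj}S$ is long.

Let $\pi$ be an integer vector with $|\pi^\top(x_I-\bar x_I)|\le M$ on $S$, where $M>0$. If $x\in F_R^W\setminus S$, convexity gives $\bar x+t(x-\bar x)\in S$ for $t=1/(f(x)-f(\bar x))$. Hence

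$$|\pi^\top(x_I-\bar x_I)|\le M\,(f(x)-f(\bar x)).$$

It follows that both convex functions $h_\pm(x)=f(x)\pm\pi^\top(x_I-\bar x_I)/M$ are at least $z_W-1$ on all of $F_R^W$. By (M), there are $\lambda_\pm$ with $h_\pm(x)+\lambda_\pm^\top(b-Ax)\ge z_W-1$ on $X_R^W$. For $x\in C$ this yields

$$\pm\pi^\top(x_I-\bar x_I)/M\ \ge\ z_W-1-\alpha-\|\lambda_\pm\|_*.$$

So $\pi$ is bounded on $\operatorname{proj}C$, and is therefore constant on $W$. ∎

### 4.2. Proof of Theorem 3.1

(a) Let $W$ be $f$-dense, and let $S\subseteq F_R^W$ be a sublevel set with long projection. Choose a finite set $Y\subseteq X_R^W$ whose projection affinely spans $W$. Then $C=\operatorname{conv}(S\cup Y)\subseteq X_R$ satisfies the hypotheses of Lemma 4.3. For each $\bar x\in F_R^W$ we obtain points

$$x^j\in X,\qquad Ax^j\to b,\qquad\limsup_jf(x^j)\le f(\bar x). \tag{4.1}$$

Since $\psi$ is continuous at $0$, this gives $z^{LR+}_\rho(\lambda)\le f(\bar x)$ for all $\lambda$ and $\rho$. Now take the infimum over $\bar x$ and $W$.

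(b) Put $z_0=z_{SALR}(\rho_0)$ and $\alpha=z_{IP}+1$. For $x\in X$,

$$f(x)+\rho\|Ax-b\|\ \ge\ z_0+(\rho-\rho_0)\|Ax-b\|. \tag{4.2}$$

Let $C=\{x\in X_R:f(x)\le\alpha,\ \|Ax-b\|\le1\}$. Apply Lemma 4.2 to $\operatorname{proj}C$ to obtain $W_1,\dots,W_k$. Every $x\in X$ falls under one of three cases, and we bound the left side of (4.2) in each.

*Case 1: $x\notin C$.* Then $f(x)>\alpha$ or $\|Ax-b\|>1$. The left side of (4.2) is at least $\alpha$ once $\rho\ge\rho_0+\alpha-z_0$.

*Case 2: $x_I\in W_i$ and $F_R^{W_i}=\emptyset$.* The set $\{Ay-b:y\in X_R^{W_i}\}$ is a polyhedron that misses $0$, so it has distance $\delta_i>0$ from $0$. The left side of (4.2) is at least $\alpha$ once $\rho\ge\rho_0+(\alpha-z_0)/\delta_i$.

*Case 3: $x_I\in W_i$ and $F_R^{W_i}\ne\emptyset$.* Lemma 4.3, applied to $C^{W_i}$, gives (4.1) for every $\bar x\in F_R^{W_i}$. Hence $z_{W_i}\ge z_0$ is finite, and $W_i$ is $f$-dense by Lemma 4.4. By (M), there is $\lambda_i$ with

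$$f(y)+\lambda_i^\top(b-Ay)\ge z_{W_i}\qquad\text{for all }y\in X_R^{W_i}.$$

The left side of (4.2) is at least $z_{W_i}$ once $\rho\ge\|\lambda_i\|_*$.

Let $\rho^*$ be the largest of these finitely many thresholds. Let $\zeta$ be the least $z_{W_i}$ arising in Case 3, with $\zeta=+\infty$ if there is none. Then $z_{SALR}(\rho^*)\ge\min\{\alpha,\zeta\}$. Since $z_{SALR}(\rho^*)\le z_{IP}<\alpha$, we get $z_{SALR}(\rho^*)\ge\zeta$. For $\rho\ge\rho^*+\|\lambda\|_*$, part (a) now gives

$$z^*\le\zeta\le z_{SALR}(\rho^*)\le z^{LR+}_\rho(\lambda)\le z^{LD+}_\rho\le z^*.$$

Equality holds throughout, and one of the $W_i$ attains (3.1). ∎

*Proof of Corollary 3.2.* By Theorem 3.1, each of (i) and (ii) is equivalent to $z^*=z_{IP}$. By (4.1), the lower semicontinuous hull of $\phi$ is at most $z^*$ at $0$. By part (b), $\phi(u)\ge z^*-\rho^*\|u\|$ for all $u$, so the hull equals $z^*$ at $0$. Since $\phi(0)=z_{IP}$, statement (iii) is also equivalent to $z^*=z_{IP}$. ∎

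### 4.3. Proof of Theorem 3.3

Suppose there is no obstruction, and let $W$ be $f$-dense. Then $P_X\cap W$ is solid and $P_F\cap W$ is long, so $P_F\cap W$ must be solid. In the proof of Theorem 3.1(a) we may therefore choose $Y\subseteq F_R^W$. The points in (4.1) then belong to $F$, which gives $z_{IP}\le z_W$. Hence $z^*=z_{IP}$, and Theorem 3.1(b) gives exactness.

Conversely, let $W$ be an obstruction. The orthogonal projection onto $(W-W)^\perp$ has a rational matrix, and $W$ contains an integer point. So some positive multiple $q$ of $\operatorname{dist}(\cdot,W)^2$, with Euclidean distance, takes integer values on $\mathbb Z^{n_1}$. This convex quadratic vanishes on $W$ and is at least $1$ at all other integer points.

*Case 1: $F^W=\emptyset$.* Take $f(x)=q(x_I)$. It takes positive integer values on $F$, so $z_{IP}\ge1$ is attained. It vanishes on $F_R^W$, whose projection is long. Thus $W$ is $f$-dense and $z_W=0$.

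*Case 2: $F^W\ne\emptyset$.* The affine hull $W'$ of $\operatorname{proj}F^W$ is a lattice subspace. It is properly contained in $W$, because $P_F\cap W$ is not solid. Choose an integer functional $\pi$ that has a constant value $\tau$ on $W'$ and is nonconstant on $W$.

Since $P_F\cap W$ is long, $\pi$ does not vanish on $R=\operatorname{rec}(P_F\cap W)$. After changing the signs of $\pi$ and $\tau$ if necessary, some $r\in R$ has $\pi^\top r>0$. Take

$$f(x)=q(x_I)+\max\{0,\ 1+\tau-\pi^\top x_I\}^2.$$

Then $f=1$ on $F^W$ and $f\ge1$ on the rest of $F$. So $z_{IP}=1$ is attained.

The zeros of $f$ in $F_R^W$ project onto the nonempty polyhedron

$$K=\{v\in P_F\cap W:\pi^\top v\ge\tau+1\}.$$

Its recession cone contains $r$, and it contains $r'+tr$ for each $r'\in R$ and all large $t$. Hence $\operatorname{rec}(K)$ and $R$ have the same span, so $K$ is long. Again $W$ is $f$-dense and $z_W=0$.

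In both cases $f\ge0$ has a Lipschitz gradient and $z_R=0$ is attained. Theorem 3.1(a) gives $z^{LD+}_\rho\le0$, and the choice $\lambda=0$ gives equality. ∎

*Proof of Corollary 3.4.* Let $P_X\cap W$ be solid and $P_F\cap W$ long. We show in each case that $P_F\cap W$ is solid.

(a) The cone $\operatorname{rec}(P_F\cap W)=\operatorname{rec}(P_F)\cap(W-W)$ is rational. Its span is therefore a rational subspace, which equals $W-W$ by longness. So $P_F\cap W$ is solid.

(b) The sets $P_X\cap W$ and $P_F\cap W$ are the projections of $(X')^W$ and of $(X')^W\cap\{a^\top x'\le\beta\}$. If some point of $(X')^W$ satisfies the inequality strictly, these two sets have the same affine hull, and so do their projections. Otherwise the second set is a face of the rational polyhedron $(X')^W$. Then $P_F\cap W$ is rational, and the argument of (a) applies.

(c) For each lattice subspace $V$, the pairs $(b,g)$ with $F_R^V\neq\emptyset$ form the polyhedron

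$$\Omega_V=\{(Ax,\,Ex+s):x_I\in V,\ s\ge0\}.$$

The boundaries of these countably many polyhedra lie in countably many hyperplanes. Suppose that $(b,g)$ avoids them.

As $F\ne\emptyset$, the pair is interior to $\Omega_{\{v\}}$ for some integer point $v$. This forces $A_C$ to have rank $m$. The pair is also interior to $\Omega_W$, so some $x\in F_R^W$ satisfies $Ex<g$. Any small change of $x_I$ within $W$ can be offset by a small change of $x_C$ that preserves $Ax=b$. Hence $P_F\cap W$ is solid. ∎

### 4.4. Proof of Theorem 3.6

Call a real number *moderate* if its absolute value is at most $2^{\operatorname{poly}(N)}$, with a polynomial independent of the instance. Call an element of $\mathbb Z[\theta]$ *small* if its integer coordinates are moderate. Both terms apply entrywise to vectors and matrices. We need three standard facts.

**(S1)** Sums and products of polynomially many small elements are small. So are determinants of polynomial order with small entries. If $a\ne0$ is small, then $a$ and $1/a$ are moderate.

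To see this, let $M_a$ be the integer matrix of multiplication by $a=\sum_s a_s\theta^s$ in the power basis. Then $M_a=\sum_sa_sM_\theta^s$ has moderate norm, and its first column lists the coordinates of $a$. The map $a\mapsto M_a$ is a ring homomorphism, which gives the closure statements. Finally, $a$ is an eigenvalue of $M_a$, all eigenvalues have moderate modulus, and $|\det M_a|\ge1$ if $a\neq 0$.

**(S2)** Let $\{y:Gy\le h\}$ be a nonempty polyhedron with small $G,h$, polynomially many variables and any number of rows. By Cramer's rule and (S1):

- its coordinate projections have small descriptions;
- its recession cone has small generators;
- each nonempty face contains a point whose entries are quotients of small elements;
- every finite optimal value of a small linear objective is such a quotient.

**(S3)** For such $G$ there is a moderate $H$ with the following property. If $h$ is real and $Gy\le h$ is solvable, then every $y'$ is within $\ell_\infty$-distance $H\|(Gy'-h)_+\|_\infty$ of a solution.

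This is Hoffman's bound. By [17, Theorem 10.5], one can take $H$ to be the number of variables times the largest absolute entry of the inverse of a nonsingular submatrix of $G$. Taking $y'=0$ shows that each nonempty face contains a point of norm at most $H\|h\|_\infty$.

The recursion in Lemma 4.2 can have depth $n_1$, so a polynomial increase in encoding length at each step would be too much. The next lemma avoids this by keeping the branching directions independent of earlier branchings.

**Lemma 4.5.** *Let $K=\{v\in\mathbb R^{n_1}:Gv\le h\}$ with $G,h$ small. The subspaces in Lemma 4.2 can be chosen so that each is defined by at most $n_1$ equations with moderate integer data. If $K$ contains an integer point, it contains a moderate one.*

*Proof.* We run the recursion from $\mathbb R^{n_1}$ on subspaces of the form

$$W=\{v:Bv=d,\ B'v=d'\},$$

discarding those in which $K$ has no integer point. We maintain the invariant that the rows of $B'$ vanish on the cone

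$$R_B=\{r:Gr\le0,\ Br=0\}.$$

It implies $\operatorname{rec}(K\cap W)=R_B$.

Suppose that $K\cap W$ is not solid. Then some inequality $\gamma^\top v\le\eta$ of the system is tight on all of $K\cap W$, with $\gamma$ nonconstant on $W$. Expand $\gamma=\sum_s\theta^s\gamma_s$ and $\eta=\sum_s\theta^s\eta_s$ with integer coefficients. Every integer point of $K\cap W$ satisfies all the equations $\gamma_s^\top v=\eta_s$, and some $\gamma_s$ is nonconstant on $W$. Append that equation to $Bv=d$. The cone $R_B$ can only shrink, so the invariant persists.

Suppose that $K\cap W$ is solid but not long. By (S2), $R_B$ has small generators $r=\sum_s\theta^sr_s$. A rational vector vanishes on $R_B$ exactly when it is orthogonal to all the integer vectors $r_s$. The space of such rational vectors therefore has a moderate integer basis. Since $K\cap W$ is not long, some basis vector $\pi$ is nonconstant on $W$. For each integer value $t$ of $\pi$ on $K\cap W$, create a branch by appending $\pi^\top v=t$ to $B'v=d'$. The invariant again persists.

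Each step lowers the dimension by one, so a branch has at most $n_1$ equations. The equations $Bv=d$ come from a fixed list with moderate entries. Each row of $B'$ is bounded in terms of $G$ and $B$ alone. Thus one moderate bound covers all coefficient matrices in the recursion.

It remains to bound $d'$. A branching functional attains its maximum and minimum on faces of $K\cap W$. By (S3), a single moderate $\Lambda\ge1$ satisfies

$$|t|\le\Lambda\max\{\|h\|_\infty,\|d\|_\infty,\|d'\|_\infty\}$$

at every step. The total growth factor is at most $\Lambda^{n_1}$, which is moderate. This proves the first claim.

For the second claim, take one subspace $W$ of the cover. By the Hermite normal form [17, Chapter 5], $W\cap\mathbb Z^{n_1}=v^0+T\mathbb Z^k$ with $v^0$ and $T$ moderate. If $k=0$, take $v^0$. Otherwise

$$K'=\{y\in\mathbb R^k:v^0+Ty\in K\}$$

is solid and long in $\mathbb R^k$, and has a small description $G'y\le h'$ without zero rows.

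The program $\max\{\varepsilon:G'y+\varepsilon\mathbf 1\le h',\ \varepsilon\le1\}$ has positive value. By (S1) and (S2), $K'$ therefore contains a Euclidean ball $\mathcal N$ with moderate center and radius $\sigma\le1$, where $1/\sigma$ is moderate. Let $r^1,\dots,r^l$ be small generators of $\operatorname{rec}(K')$, and put

$$K''=\mathcal N+\tau\operatorname{conv}\{0,r^1,\dots,r^l\}\subseteq K'.$$

Let $\pi\in\mathbb Z^k\setminus\{0\}$. If $\|\pi\|_2>\omega(k)/\sigma$, the ball alone has width greater than $\omega(k)$ along $\pi$. Otherwise $\pi$ is moderate. By longness some $\pi^\top r^j$ is nonzero, and by (S1) its reciprocal is moderate.

Hence one moderate $\tau$ makes the width of $K''$ exceed $\omega(k)$ along every such $\pi$. By (F), $K''$ contains an integer point $y$. Then $v^0+Ty$ is a moderate integer point of $K$. ∎

*Proof of part (a).* Lemma 4.5 applied to $P_F$, followed by (S3), gives a moderate point of $F$. So there is a moderate $\alpha>z_{IP}$.

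A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [6]. The optimality conditions of the continuous relaxation therefore show that the linear system

$$Qy-c=A^\top\lambda-E^\top\mu,\qquad\mu\ge0$$

is solvable. By (S3) it has a moderate solution $(y,\lambda,\mu)$. Define the moderate numbers

$$\rho_0=\|\lambda\|_1,\qquad \kappa=f(y)+\lambda^\top(b-Ay)-\mu^\top(g-Ey).$$

Expanding $f$ about $y$ gives

$$f(x)+\rho_0\|Ax-b\|_\infty\ \ge\ \kappa+\tfrac12(x-y)^\top Q(x-y)\qquad\text{for }x\in X_R. \tag{4.3}$$

Let $C=\{x\in X_R:f(x)\le\alpha,\ \|Ax-b\|_\infty\le1\}$. On $C$, inequality (4.3) gives moderate bounds for $|f(x)|$ and $(x-y)^\top Q(x-y)$. It follows that $x^\top Qx$, $\|Qx\|_\infty$ and $|c^\top x|$ also have moderate bounds. So for some moderate integer $M$, the set $C$ lies in the polyhedron

$$S=\{x\in X_R:\|Ax-b\|_\infty\le1,\ \|Qx\|_\infty\le M,\ |c^\top x|\le M\}.$$

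The function $f$ is bounded on $S$, because $x^\top Qx=(Qx)^\top Q^+(Qx)$, where $Q^+$ is the pseudoinverse. Moreover, $\|\nabla f\|_1\le L:=nM+\|c\|_1$ on $S$.

Cover the integer points of $\operatorname{proj}S$ by subspaces $W_i$ as in Lemma 4.5, and put

$$\zeta=\min_i\ \inf\{f(x):x\in S^{W_i},\ Ax=b\}.$$

Lemma 4.3, applied to each $S^{W_i}$, gives $z_{SALR}(\rho)\le\zeta$ for every $\rho$. For the reverse inequality, let $x\in X$.

- If $x\notin S$, then $x\notin C$. By (4.3), its penalized value is at least $\alpha$ for $\rho\ge\rho_0+\alpha-\kappa$.
- Suppose $x\in S^{W_i}$ and this polyhedron contains no solution of $Ax=b$. The least violation $\delta_i$ on it is the positive value of a linear program with small data, so $1/\delta_i$ is moderate. The penalized value is at least $\alpha$ for $\rho\ge\rho_0+(\alpha-\kappa)/\delta_i$.
- Suppose $x\in S^{W_i}$ and this polyhedron contains a solution. By (S3), some $x'\in S^{W_i}$ has $Ax'=b$ and $\|x-x'\|_\infty\le H\|Ax-b\|_\infty$. The penalized value is at least $f(x')\ge\zeta$ for $\rho\ge LH$.

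All these thresholds are at most $2^{p(N)}$ for one polynomial $p$. Since $z_{SALR}(\rho)<\alpha$, we conclude that $z_{SALR}(\rho)=\zeta$ for all $\rho\ge2^{p(N)}$. By Theorem 3.1, $\zeta=z^*$, and the final chain of inequalities in Section 4.2 holds with $\rho^*=2^{p(N)}$. ∎

*Proof of part (b).* We first prove membership. Feasibility of a mixed integer linear system over $\mathbb Z[\theta]$ is in NP. Indeed, Lemma 4.5 and (S2) provide a solution with moderate $x_I$ and with entries of $x_C$ that are quotients of small elements. By (S1), polynomially many bits of $\theta$ suffice to check the required signs. In particular, the hypotheses $F\neq\emptyset$ and $z_R>-\infty$ can be tested by NP queries, the second through dual feasibility.

For $Q=0$, the number $z^*=\zeta$ is the value of a linear program with small data, so it is a quotient of small elements. The same holds for $z_{IP}$: apply this observation to the instance in which $Ax=b$ is also included in the description of $X$. Hence both values are moderate, and their difference is zero or has a moderate reciprocal.

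Both $z_{IP}$ and $z^*=z_{SALR}(2^{p(N)})$ are values of MILPs over $\mathbb Z[\theta]$ of polynomial encoding length. Bisection with polynomially many NP queries therefore decides whether they are equal.

For hardness we use Krentel's theorem [11]. It is $\mathrm P^{\mathrm{NP}}$-complete to decide whether a Boolean formula $\Phi(y_1,\dots,y_k)$ is satisfiable and has $y_k=1$ in its lexicographically largest satisfying assignment.

Introduce binary variables $y_i$, and one binary variable for each gate, with the usual linear inequalities. In this way we force $s=\Phi(y)$ and $w=y_k\wedge\neg s$. Together with two free integer variables $v_1,v_2$, these define $X$. Minimize

$$2w-2^ks-\sum_{i=1}^k2^{k-i}y_i,$$

and dualize the single equation

$$2v_1-2\sqrt2\,v_2+y_k=1.$$

The equation has an integer solution exactly when $y_k=1$. So the instance is feasible, and $z_{IP}$ is the least cost among assignments with $y_k=1$. The relaxation is bounded below, since the cost involves only variables in $[0,1]$. As $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\mathbb R$, the value $z^*$ is the least cost among all assignments.

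If $\Phi$ is satisfiable, the unique cheapest assignment is its lexicographically largest satisfying one. If not, it is $(1,\dots,1,0)$. Thus $z^*=z_{IP}$ exactly on the yes-instances. ∎

### 4.5. A Special Case: Pure Integer Convex Programs

Exactness for pure integer convex programs with rational data is proved in [1]. The following proposition gives the exact extent to which the dualized constraints may be irrational.

**Proposition 4.6.** *Let $n_2=0$, let $E$ be rational, and let $A,b,g$ be real with $F\ne\emptyset$. There is an exact penalty representation for every convex $f$ satisfying (2.1) if and only if the cone*

$$\operatorname{rec}(F_R)=\{r:Ar=0,\ Er\le0\}$$

*is rational. In particular, the answer is the same for all feasible right-hand sides.*

*Proof.* Sufficiency follows from Theorem 3.3 and Corollary 3.4(a). For necessity, Theorem 3.3 lets us assume that there is no obstruction.

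Fix $x^0\in F$ and $r\in\operatorname{rec}(F_R)$. Let $U$ be the smallest rational linear subspace containing $r$, and put $W=x^0+U$. Every rational functional that vanishes on $r$ vanishes on $U$. Since $F_R\cap W$ contains the ray $x^0+\mathbb R_+r$, it is long in $W$.

Each row $e^\top$ of $E$ satisfies $e^\top r<0$ or $e^\top r=0$. In the second case it vanishes on $U$, because it is rational. So for large $t$, a neighborhood of $x^0+tr$ in $W$ lies in $X_R$. Thus $X_R\cap W$ is solid.

As $W$ is not an obstruction, $F_R\cap W$ is solid, and so $U\subseteq\ker A$. Hence $r$ lies in the span $V$ of the integer vectors in $\ker A$. This holds for every $r\in\operatorname{rec}(F_R)$. Therefore $\operatorname{rec}(F_R)=\{r\in V:Er\le0\}$, which is a rational cone. ∎
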